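\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\newcommand{\cX}{{\mathscr X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[A short proof of the Barg--Skriganov bounds]{A short proof of the Barg--Skriganov bounds for discrepancies in the Hamming space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short deterministic proof of the upper bounds of Barg and Skriganov for the ball $L_p$-discrepancies in $\{0,1\}^n$, $0<p\le\infty$. Their main estimate, which concerns sets whose size is a power of $2$ and radii at most $\beta n$ with $\beta<1/2$, is recovered with no loss in the exponent or the constants. The original proof rests on jittered sampling and the Marcinkiewicz--Zygmund inequality. We replace both by the observation that an optimal set cannot be improved by moving one of its points.
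\end{abstract}
\maketitle

\section{Introduction}

\subsection{Basic definitions.}
Equip $\cX_n=\{0,1\}^n$ with the Hamming distance $d$. For real $t\ge0$ put $B(y,t)=\{x:d(x,y)\le t\}$, and write $v(t)$ for the number of points in such a ball. The local discrepancy of a set $Z\subseteq\cX_n$ of $N$ points is
\[
D(Z,y,t)=|Z\cap B(y,t)|-N2^{-n}v(t).
\]
Nonnegative weights $G=(g_0,\dots,g_{n-1})$ with sum $1$ determine an average over balls,
\[
\langle F\rangle=\sum\nolimits_{t=0}^{n-1}g_t\,2^{-n}\sum\nolimits_{y\in\cX_n}F(y,t).
\]
For $0<p<\infty$ and a nonempty set of radii $I\subseteq\{0,\dots,n-1\}$, let
\[
D_p(G,Z)=\bigl\langle|D(Z,\cdot,\cdot)|^p\bigr\rangle^{1/p},\qquad
D_\infty(I,Z)=\max_{t\in I,\;y\in\cX_n}|D(Z,y,t)|.
\]
Their minima over all $N$-point sets are denoted by $D_p(G,n,N)$ and $D_\infty(I,n,N)$. Since $\langle1\rangle=1$, both $D_p(G,Z)$ and $D_p(G,n,N)$ are nondecreasing in $p$.

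Put $H(\lambda)=-\lambda\log_2\lambda-(1-\lambda)\log_2(1-\lambda)$ for $0<\lambda\le1/2$, and $H(\lambda)=1$ for $\lambda>1/2$. We need the standard estimate
\begin{equation}\label{eq:vol}
v(\lambda n)\le2^{nH(\lambda)},\qquad\lambda>0,
\end{equation}
in which $\lambda n$ need not be an integer. It is trivial for $\lambda>1/2$. For $\lambda\le1/2$, the numbers $\lambda^{|x|}(1-\lambda)^{n-|x|}$, where $|x|=d(x,0)$, sum to $1$ over $\cX_n$ and are at least $2^{-nH(\lambda)}$ on $B(0,\lambda n)$.

\subsection{Earlier results.}
Quadratic discrepancy in $\cX_n$ was studied by Barg \cite{Barg}, and general $p$ by Barg and Skriganov \cite{BS}. The main result of the latter paper, \cite[Thm.~2.3]{BS}, is the following. If $N=2^{\alpha n}$ is a power of $2$, $0<\alpha<1$, and the weights vanish for $t>\beta n$, $0<\beta<1/2$, then
\begin{equation}\label{eq:BS}
D_p(G,n,N)\le
\begin{cases}
2(p+1)^{1/2}N^{(1-\kappa)/2},&1\le p<\infty,\\
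2^{3/2}N^{(1-\kappa)/2},&0<p<1,
\end{cases}
\qquad
\kappa=\frac{1-H(1+\beta-\alpha)}{\alpha}.
\end{equation}
By the definition of $H$, the exponent $\kappa$ is nonnegative, and it is positive exactly when $\alpha>\frac12+\beta$. The same paper gives the bound with $0$ in place of $\kappa$ for arbitrary weights and $N\le2^{n-1}$, and deduces bounds for $p=\infty$.

The proof of \eqref{eq:BS} in \cite{BS}, the only one known to us, uses jittered sampling in the manner of \cite{BC,Skr}. The space is cut into $N$ subcubes, a random point is drawn from each, and the subcubes that cross the boundary of a ball are counted. The Marcinkiewicz--Zygmund inequality, quoted with an explicit constant, then supplies the square-root cancellation. Later works \cite{PB,DLM} consider the related asymptotic question of when random codes, unstructured or linear, meet balls in nearly the expected number of points.

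In this note the cancellation comes from minimality. For $p\ge2$, comparing an optimal set with the sets obtained by moving one point shows that its discrepancy $\Delta$ satisfies $\Delta^2\le2p(\mu+\Delta)$, where $\mu$ is the mean number of its points in a ball of the largest admissible radius. Inserting a crude bound for $\mu$ and $\Delta$ on the right gives \eqref{eq:BS}. No random set is constructed, and the only analytic tools are Taylor's formula and the inequalities of H\"older and Minkowski.

Two ideas are borrowed. The computation in Lemma~\ref{lem:move} is a deterministic counterpart of the moment estimates obtained by Stein's method in Chatterjee \cite{Ch} and Barbour, Ross, and Wen \cite{BRW}, with minimality playing the role of exchangeability. The crude bound uses the comparison with an enlarged ball that serves in \cite{BS} to count subcubes.

Section~\ref{sec:hemi} is independent of the rest. It shortens the proof of another result of \cite{BS}, the description of the sets with zero discrepancy for hemispheres when $n$ is odd.

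\section{Bounds on \texorpdfstring{$D_p(G,n,N)$}{Dp(G,n,N)}}

\subsection{The case \texorpdfstring{$0<p<\infty$}{of finite p}}
A \emph{move} replaces one point of $Z$ by one point of $\cX_n\setminus Z$. The next lemma applies, in particular, to any set that attains $D_p(G,n,N)$.

\begin{lemma}\label{lem:move}
Let $2\le p<\infty$, let $g_t=0$ for $t>r$, and put $\mu=N2^{-n}v(r)$. If $Z$ is an $N$-point set and no move decreases $\Delta=D_p(G,Z)$, then
\begin{equation}\label{eq:key}
\Delta^2\le2p\,(\mu+\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Consider a ball of radius at most $r$ and volume $v$ that contains $j$ points of $Z$. Its local discrepancy is $D=j-N2^{-n}v$. Exactly $a=(N-j)(v-j)$ moves raise $D$ by one, exactly $b=j(2^n-N-v+j)$ moves lower it by one, and the others leave it unchanged. Since $a\le Nv\le2^n\mu$, we have
\[
b-a=2^nj-Nv=2^nD,\qquad a+b=2a+2^nD\le2^n(2\mu+|D|).
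\]
By Taylor's formula,
\[
|D\pm1|^p-|D|^p\le\pm\,pD|D|^{p-2}+\tfrac{p^2}{2}(|D|+1)^{p-2}.
\]
Every move changes $\langle|D|^p\rangle$ by a nonnegative amount. Adding these changes, we obtain
\[
0\le\bigl\langle(a-b)\,pD|D|^{p-2}+(a+b)\tfrac{p^2}{2}(|D|+1)^{p-2}\bigr\rangle .
\]
After division by $2^np$ this gives
\begin{equation}\label{eq:holder}
\Delta^p\le\tfrac p2\bigl\langle(2\mu+|D|)(|D|+1)^{p-2}\bigr\rangle
\le\tfrac p2\,(2\mu+\Delta)(\Delta+1)^{p-2}.
\end{equation}
The last step is H\"older's inequality $\langle FU^{p-2}\rangle\le\langle F^p\rangle^{1/p}\langle U^p\rangle^{(p-2)/p}$ for $F,U\ge0$, followed by Minkowski's inequality in each factor.

If $\Delta\le2p$, then \eqref{eq:key} is obvious. Otherwise $(1+1/\Delta)^{p-2}<e^{1/2}<2$, and \eqref{eq:holder} yields $\Delta^2\le p(2\mu+\Delta)$.
\end{proof}

From now on, $q=\max\{p,2\}$. Note that $q\le p+1$ for $p\ge1$, and $2q^{1/2}=2^{3/2}$ for $p<1$. Thus the next two theorems contain Theorems 2.2 and 2.3 of \cite{BS}, constants included.

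\begin{theorem}\label{thm:all}
For all weights $G$, all $1\le N\le2^n$, and $0<p<\infty$,
\[
D_p(G,n,N)\le2q^{1/2}N^{1/2}.
\]
\end{theorem}

\begin{proof}
By monotonicity we may assume that $p\ge2$. Apply Lemma~\ref{lem:move} with $r=n$ to an optimal set. Since $\mu=N$ and $\Delta\le N$, we get $\Delta^2\le4pN$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume that $0<\alpha<1$, that $N=2^{\alpha n}$ is a power of $2$, and that $g_t=0$ for $t>\beta n$, where $0<\beta<1/2$. With $\kappa$ as in \eqref{eq:BS}, for every $0<p<\infty$ we have
\[
D_p(G,n,N)\le2q^{1/2}N^{(1-\kappa)/2}.
\]
\end{theorem}

\begin{proof}
Again assume that $p\ge2$, and apply Lemma~\ref{lem:move} with $r=\beta n$ to an optimal set. It suffices to show that $\mu$ and $\Delta$ are at most $M=N^{1-\kappa}$, for then $\Delta^2\le4pM$.

Write $N=2^{n-k}$, so that $k=(1-\alpha)n$. By \eqref{eq:vol} we have $v(r+k)\le2^kM$, and in particular $\mu=2^{-k}v(r)\le M$. Let $Q$ consist of the $N$ points whose first $k$ coordinates are zero, and let $t\le r$. Altering these coordinates in all possible ways turns $Q\cap B(y,t)$ into $2^k|Q\cap B(y,t)|$ distinct points of $B(y,r+k)$. Hence $|Q\cap B(y,t)|\le M$. Thus $D(Q,y,t)$ is a difference of two numbers in $[0,M]$, and $\Delta\le D_p(G,Q)\le M$.
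\end{proof}

This completes the proof of \eqref{eq:BS}.

\medskip
{\em Remark 2.1.} One can also solve \eqref{eq:key} for $\Delta$, which gives $\Delta\le p+(p^2+2p\mu)^{1/2}\le2p+(2p\mu)^{1/2}$. Together with \eqref{eq:vol}, this shows that under the assumptions of Theorem~\ref{thm:main}
\begin{equation}\label{eq:better}
D_p(G,n,N)\le2q+(2q)^{1/2}N^{(1-\kappa^*)/2},\qquad\kappa^*=\frac{1-H(\beta)}{\alpha},
\end{equation}
even if the integer $N=2^{\alpha n}$ is not a power of $2$. Here $\kappa^*>\kappa\ge0$. So for fixed $p$, $\alpha\in(0,1)$, and $\beta\in(0,1/2)$, there is a power saving over $N^{1/2}$ without the condition $\alpha>\frac12+\beta$. Up to constants, \eqref{eq:better} is also what the classical tail bounds for sampling without replacement \cite{Hoe} give for a uniformly random set. For $p\ge2$, Lemma~\ref{lem:move} establishes it for every set that no move improves.

\subsection{The case \texorpdfstring{$p=\infty$}{of infinite p}}
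As in \cite{BS}, the maximum is controlled by an $L_p$-norm with $p$ of order $n$.

\begin{theorem}\label{thm:inf}
{\rm(i)} For every nonempty set of radii $I$ and $1\le N\le2^n$,
\[
D_\infty(I,n,N)\le(32n)^{1/2}N^{1/2}.
\]
{\rm(ii)} If $N,\alpha,\beta,\kappa$ are as in Theorem~\ref{thm:main} and all radii in $I$ are at most $\beta n$, then
\[
D_\infty(I,n,N)\le(32n)^{1/2}N^{(1-\kappa)/2}.
\]
\end{theorem}

This contains \cite[Thm.~2.4]{BS}, where the factors are $8(n+1)^{1/2}$ and $8(n+2)^{1/2}$, respectively.

\begin{proof}
Take $G$ uniform on $I$. Each pair $(y,t)$ with $t\in I$ then has weight $2^{-n}/|I|\ge2^{-2n}$, so $D_\infty(I,Z)\le2D_{2n}(G,Z)$ for every $Z$. Now use Theorems \ref{thm:all} and \ref{thm:main} with $p=2n$.
\end{proof}

\section{Discrepancy for hemispheres}\label{sec:hemi}
For $n=2m+1$, a ball of radius $m$ is called a hemisphere. It contains exactly one point from each antipodal pair $\{x,x+1^n\}$, with addition modulo $2$. The following statement is \cite[Thm.~3.4]{BS}, proved there by means of an invariance principle, the MacWilliams transform, and the rank of a matrix of Krawtchouk values. We take the Fourier transform of the local discrepancy directly, as in the work of Diaconis and Graham \cite{DG} on inverting sums over balls. The nonvanishing of the coefficients $c_u$ below is known (cf.\ \cite[Lemma~3.2]{BS}), and we include a proof.

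\begin{theorem}
Let $n=2m+1$. A set $Z\subseteq\cX_n$ satisfies $D(Z,y,m)=0$ for all $y$ if and only if it is a union of antipodal pairs.
\end{theorem}

\begin{proof}
A union of antipodal pairs has half of its points in each hemisphere, so its discrepancy vanishes. Conversely, suppose that $D(Z,y,m)=0$ for all $y$. Let $|u|=2i+1$ be odd and put $\chi_u(x)=(-1)^{u\cdot x}$. Since $\chi_u$ sums to zero over $\cX_n$,
\[
0=\sum_{y}\chi_u(y)D(Z,y,m)=c_u\sum_{z\in Z}\chi_u(z),\qquad c_u=\sum_{|x|\le m}\chi_u(x).
\]
From $\sum_x\chi_u(x)s^{|x|}=(1-s)^{2i+1}(1+s)^{2m-2i}$ we see that $c_u$ is the coefficient of $s^m$ in $(1-s)^{2i}(1+s)^{2m-2i}$. Setting $s=e^{\sqrt{-1}\,\theta}$, we find
\[
c_u=\frac{(-1)^i}{2\pi}\int_0^{2\pi}(2-2\cos\theta)^i(2+2\cos\theta)^{m-i}\,d\theta\ne0.
\]
Therefore the indicator function of $Z$ is a linear combination of the characters $\chi_u$ with $|u|$ even, and each of these is invariant under $x\mapsto x+1^n$.
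\end{proof}

\end{document}
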